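# GENERIC WELL-POSEDNESS OF FINITE-DIMENSIONAL SWEEPING PROCESSES WITHOUT QUALIFICATION CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sweeping process driven by $C(t)=\{x\in\mathbb R^n: g(t,x)\in D\}$, where $D\subset\mathbb R^m$ is uniformly prox-regular and $g$ is of class $C^{1,1}$. No qualification condition is assumed, so $C(t)$ may lose prox-regularity, split, or vanish. For almost every affine perturbation of $g$ for which the graph of $C$ is bounded, we prove two results. Solutions exist for all data, up to the final time or until their component of $C(t)$ collapses to a point. For each initial point, they are unique and stable for an open dense set of integrable forcing terms. If moreover $g$ is $C^2$ and $D$ is semialgebraic and $C^2$-cone reducible, the bounded forcing terms with several solutions lie in countably many Lipschitz hypersurfaces. An application to constrained optimization is given.

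**Key words.** prox-regular set, sweeping process, qualification condition, Morse theory, generic uniqueness

**AMS subject classifications.** 49J52, 49J53, 34A60, 90C31

## 1. Introduction

A state subject to moving constraints is commonly modeled by the perturbed Moreau sweeping process

$$(SP)\qquad \dot u(t)\in -N(C(t);u(t))-\Phi(t,u(t))+f(t),\qquad u(0)=u_0\in C(0).$$

It is well posed when the sets $C(t)$ are uniformly prox-regular and move in an absolutely continuous way [9]. In applications these sets are given by inequalities, equalities, intersections, or inverse images, all of which fit the form
$$C(t)=\{x: g(t,x)\in D\}.$$
Adly, Nacry, and Thibault [1] showed that such sets are uniformly prox-regular under uniform qualification conditions, and that prox-regularity can fail without them.

A fixed constraint system is generically qualified. For intersections of prox-regular sets this goes back to Federer [10]. A moving system is different: when a passage closes between two obstacles, qualification fails, and no small perturbation restores it. The generic degeneracies of smooth one-parameter programs are classified in [12].

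Several results go beyond uniform prox-regularity. Solutions exist for Lipschitz moving closed subsets of $\mathbb R^n$ [2, 6], but they need not be unique, and a set that splits as above does not move in a Lipschitz way. Daniilidis and Drusvyatskiy [7] obtained speed estimates, finite length, and existence of piecewise absolutely continuous solutions for definable moving sets. In optimal control, qualification has been localized around a given arc [3]. To our knowledge, no uniqueness theory covers the changes of topology of a generic moving constraint set.

We provide such a theory in finite dimensions, for moving sets with bounded graph. The main point is that, although the moving set cannot avoid unqualified points, most trajectories avoid all those beyond which motion is possible.

After the preliminaries of section 2, we show in section 3 that almost every affine perturbation of a $C^{1,1}$ mapping $g$ has finitely many unqualified points, for any uniformly prox-regular $D$. For these systems, section 4 proves existence for all data, and uniqueness for an open dense set of $f\in L^1$ (Theorem 4.4). Section 5 treats $C^2$ mappings and semialgebraic cone reducible sets $D$, which cover inequality, equality, and semidefinite constraints. There, nonuniqueness is confined to countably many Lipschitz hypersurfaces, even among very smooth forcing terms (Theorem 5.4). Section 6 contains applications.

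Our use of the area formula on a normal bundle follows Federer [10] and Fu's Morse theory for sets of positive reach [11]. Section 5 adapts the invariant cone method of stable manifold theory. Its conclusion is analogous to the avoidance of nonsmooth saddle points by optimization algorithms [4, 8], and to the covering by Lipschitz hypersurfaces of the points with several nearest points in a closed set [15].

## 2. Notation and preliminaries

The Euclidean norm is $|\cdot|$, and $A^*$ is the adjoint of $A$. The letters $c,K$ denote positive constants that may change from line to line. In $\mathbb R\times\mathbb R^n$ we put $e_0=(1,0)$. In local arguments we translate the point under study to the origin.

### 2.1. Prox-regular sets

A closed set $S$ is $r$-prox-regular if
$$\langle\zeta,y-x\rangle\le \frac{|\zeta|}{2r}|y-x|^2 \tag{2.1}$$
for all $x,y\in S$ and all proximal normals $\zeta$ at $x$. We use the following facts [10, 13].

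- The proximal, limiting, and Clarke normal cones coincide. They are denoted by $N(S;x)$.
- The tangent cone $T(S;x)$ is the polar of $N(S;x)$, and $d_S(x+\varepsilon v)=o(\varepsilon)$ for $v\in T(S;x)$.
- On $\{d_S<r\}$ the projection is single-valued and continuous, and $\nabla(\frac12d_S^2)=I-\operatorname{proj}_S$. The projection is $2$-Lipschitz on $\{d_S\le r/2\}$.

If (2.1) holds only near a point, these properties hold near that point.

### 2.2. Constraint systems

Throughout, $D\subset\mathbb R^m$ is $r$-prox-regular with $0<r<\infty$, and $g:\mathbb R\times\mathbb R^n\to\mathbb R^m$ has a locally Lipschitz derivative. We fix $T>0$ and set
$$J=D_xg,\qquad \Gamma=\{(t,x)\in[0,T]\times\mathbb R^n: g(t,x)\in D\}.$$
The mapping $\Phi$ is measurable in $t$ and Lipschitz in $x$ uniformly in $t$, and $\Phi(\cdot,0)$ is bounded. We write $L^p=L^p(0,T;\mathbb R^n)$.

A *solution* is a locally absolutely continuous curve on a subinterval of $[0,T]$, with $u(t)\in C(t)$, that satisfies the inclusion in $(SP)$ almost everywhere for the Clarke normal cone. It is *maximal* if it cannot be extended to the right.

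A *singular multiplier* at $p\in\Gamma$ is a nonzero $\lambda\in N(D;g(p))$ with $J(p)^*\lambda=0$. If one exists, $p$ is *singular* and its first coordinate is a *singular time*. Otherwise $p$ is *qualified*. For inequalities and equalities, this is the Mangasarian–Fromovitz condition.

At a qualified point $(t,x)$, the multimapping $C$ has the Aubin property and
$$N(C(t);x)=J(t,x)^*N(D;g(t,x)); \tag{2.2}$$
see [14, Theorems 6.14 and 9.40]. If $\Gamma$ is bounded, (2.1) and Taylor's formula give, as in [1],
$$\langle J(t,x)^*\lambda,y-x\rangle\le K|\lambda|\,|y-x|^2\qquad\big(x,y\in C(t),\ \lambda\in N(D;g(t,x))\big). \tag{2.3}$$

We also need the following case of [9, Theorem 1].

**Theorem 2.1.** *Suppose that, on a compact interval, the sets $C(t)$ are nonempty, prox-regular with a common constant, and Lipschitz in $t$ for the Hausdorff distance. Then $(SP)$ has exactly one solution on this interval for every initial point and every integrable $f$.*

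## 3. Singular points of generic systems

Singular points cannot in general be removed by perturbation.

*Example 1.* We set in motion the lemniscate of [1, Example 1]. Take $T=1$, $D=\mathbb R_-$, and
$$g(t,x)=(x_1^2+x_2^2)^2-2(x_1^2-x_2^2)+t-\tfrac12 .$$
The only singular point is $(\frac12,0)$, where $C(t)$ splits into two ovals. It is a nondegenerate zero of $(g,\nabla_xg)$, so it survives all $C^2$-small perturbations.

To define nondegeneracy in general, consider the $C^1$ hypersurface $\Sigma=\{d_D=r/2\}$. The Lipschitz mappings
$$z(w)=\operatorname{proj}_D(w),\qquad \lambda(w)=\tfrac2r\,(w-z(w))\qquad(w\in\Sigma)$$
parametrize bijectively the pairs formed by a point of $D$ and a unit normal there. For $\xi=(t,x,w)$ in the $(n+m)$-dimensional manifold $\mathbb R\times\mathbb R^n\times\Sigma$, put
$$\Psi(\xi)=(\Psi_1,\Psi_2)(\xi)=\big(g(t,x)-z(w),\ J(t,x)^*\lambda(w)\big)\in\mathbb R^m\times\mathbb R^n .$$
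The zeros of $\Psi$ with $t\in[0,T]$ correspond to the singular points with their unit singular multipliers.

**Definition 3.1.** *The system $(g,D)$ is* Morse *if, at every zero of $\Psi$ with $t\in[0,T]$, one has $0<t<T$ and $\Psi$ is differentiable with invertible derivative. It is* strictly Morse *if, in addition, every singular multiplier at a point $p$ lies in the relative interior of $N(D;g(p))$.*

**Theorem 3.2.** *For almost every $(A,a)\in\mathbb R^{m\times n}\times\mathbb R^m$, the system given by $g(t,x)+Ax+a$ and $D$ is Morse. If $D$ is semialgebraic, it is strictly Morse for almost every $(A,a)$.*

*Proof.* Let $\Psi^{A,a}$ be the mapping associated with the perturbed system. Let $\mathcal N$ be the set of $\xi$ at which $t\in\{0,T\}$ or one of $J,z,\lambda$ is not differentiable. It is null by Rademacher's theorem.

If $D$ is semialgebraic, add to $\mathcal N$ all $\xi$ such that $\lambda(w)$ lies in the relative boundary of $N(D;z(w))$. To see that $\mathcal N$ remains null, partition $D$ into finitely many semialgebraic $C^1$ manifolds. Along one of dimension $d$, the normal cones have dimension at most $m-d$, so the unit vectors of their relative boundaries form sets of dimension at most $m-d-2$. The added $w$ therefore form a semialgebraic set of dimension at most $m-2$.

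Cover $\mathbb R\times\mathbb R^n\times\Sigma$ by countably many charts, on each of which some coordinate $\lambda_i(w)$ does not vanish. On such a chart, the equation $\Psi^{A,a}(\xi)=0$ determines $a$ and the $i$th row of $A$ from $\xi$ and the remaining rows $A'$. It thus reads $(A,a)=\pi(\xi,A')$, where $\pi$ is locally Lipschitz between spaces of the same dimension $mn+m$.

Discard the images under $\pi$ of the points with $\xi\in\mathcal N$, of the points of nondifferentiability, and of the critical points. By the area formula these images are null. For any remaining $(A,a)$ and any zero $\xi$, we may differentiate the identity $\Psi^{\pi(\xi,A')}(\xi)=0$. Since $D\pi$ is onto, the range of $D_\xi\Psi^{A,a}$ contains that of $D_{(A,a)}\Psi^{A,a}$. The latter is the whole space because $\lambda(w)\neq0$. ∎

From here to the end of section 5, **the system is Morse and $\Gamma$ is bounded**. Let $\delta(t)$ be the minimum of $1$ and the distance from $t$ to the set of singular times.

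**Proposition 3.3.** *There are finitely many singular points and unit singular multipliers. Each singular multiplier $\lambda$ at $p$ satisfies $\langle\lambda,\partial_tg(p)\rangle\ne0$. For $(t,x)\in\Gamma$ and $\lambda\in N(D;g(t,x))$,*
$$|J(t,x)^*\lambda|\ge c\sqrt{\delta(t)}\,|\lambda|, \tag{3.1}$$
*and, near a singular point $(\bar t,\bar x)$,*
$$|J(t,x)^*\lambda|\ge c\,|x-\bar x|\,|\lambda|. \tag{3.2}$$
*In particular, a nonempty $C(t)$ is $c\sqrt{\delta(t)}$-prox-regular whenever $\delta(t)>0$.*

*Proof.* The set $Z=\{\xi: t\in[0,T],\ \Psi_1(\xi)=0\}$ is compact. Near a zero $\bar\xi=(\bar t,\bar x,\bar w)$ we have $|\Psi(\xi)|\ge c|\xi-\bar\xi|$, so $\Psi$ has finitely many zeros in $Z$.

Put $\bar\lambda=\lambda(\bar w)$ and $\sigma=\langle\bar\lambda,\partial_tg(\bar t,\bar x)\rangle$. Applying (2.1) at both $z(w)$ and $z(\bar w)$ gives $|\langle\bar\lambda,z(w)-z(\bar w)\rangle|\le K|w-\bar w|^2$. Hence
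$$\langle\bar\lambda,\Psi_1(\xi)\rangle=\sigma(t-\bar t)+O(|\xi-\bar\xi|^2).$$
As $D\Psi(\bar\xi)$ is onto, $\sigma\neq0$. On $Z$ near $\bar\xi$ it follows that $|t-\bar t|^{1/2}+|x-\bar x|\le K|\Psi_2(\xi)|$. On the rest of $Z$, $|\Psi_2|$ is bounded below. This proves (3.1) and (3.2). The last assertion follows from (2.2) and (2.3). ∎

The singular multipliers at $p$, together with $0$, form a convex cone with finitely many rays, hence a half-line or a line. So at most one unit singular multiplier has $\langle\lambda,\partial_tg(p)\rangle>0$.

Moreover, $Dg(p)^*\lambda\ne0$ for all nonzero $\lambda\in N(D;g(p))$. The arguments for (2.2) and (2.3) therefore apply in the variables $(t,x)$. Thus $\Gamma$ is prox-regular near $p$, with $N(\Gamma;\cdot)=Dg^*N(D;g)$.

We call a singular point $p$

- a *collapse* if it is a strict local maximizer of $t$ on $\Gamma$;
- an *opening* if $\langle\lambda,\partial_tg(p)\rangle<0$ for all its singular multipliers;
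- a *pinch* otherwise.

At a collapse, a component of $C(t)$ is reduced to a point and then disappears. No continuous selection of $C$ can be extended beyond it.

**Lemma 3.4.** *Let $p=(0,0)$ be singular.*

(a) *If $p$ is an opening, then $-e_0\in N(\Gamma;p)$, and some $d\in T(\Gamma;p)$ satisfies $\langle e_0,d\rangle>0$.*

(b) *If $p$ is a pinch, there is a subspace $E_0\ne\{0\}$ of $\mathbb R^n$, with orthogonal projection $\Pi_0$, such that $\Pi_0x\ne0$ for all $(t,x)\in\Gamma$ near $p$ with $t>0$. There is also a continuous mapping $q(y)=(t(y),x(y))\in\Gamma$, differentiable at $0$, with $q(0)=p$ and*
$$t(y)>0,\qquad \langle x(y),y\rangle\ge|y|^2\qquad\text{for small } y\in E_0\setminus\{0\}.$$

*Proof.* At an opening, the formula for $N(\Gamma;p)$ shows that this cone contains $-e_0$ but not $e_0$. Polarity gives (a).

For (b), let $\bar\xi=(p,\bar w)$ be the zero of $\Psi$ with $\sigma=\langle\lambda(\bar w),\partial_tg(p)\rangle>0$. Then $e_0\in N(\Gamma;p)$. For small $\rho>0$ and $y\in\mathbb R^n$ near $0$, put
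$$q(y)=(t(y),x(y))=\operatorname{proj}_\Gamma(\rho,y),\qquad \varphi(y)=\tfrac12d_\Gamma^2(\rho,y).$$
Then $q(0)=p$ and $\nabla\varphi(y)=y-x(y)$.

The vector $(\rho,y)-q(y)$ is a positive multiple of $Dg(q(y))^*\lambda(w(y))$ for some $w(y)$ with $z(w(y))=g(q(y))$. As $y\to0$, any cluster point $w$ of $w(y)$ makes $Dg(p)^*\lambda(w)$ a positive multiple of $e_0$, so $w=\bar w$. Thus $\xi(y)=(q(y),w(y))$ tends to $\bar\xi$. It solves $\Theta(\xi(y))=(0,y)$, where
$$\Theta(\xi)=\Big(\Psi_1(\xi),\ x+\frac{\rho-t}{\langle\lambda(w),\partial_tg(t,x)\rangle}\Psi_2(\xi)\Big).$$

Since $\Psi_2(\bar\xi)=0$, the mapping $\Theta$ is differentiable at $\bar\xi$. Its Jacobian determinant there is a polynomial in $\rho$ with leading coefficient $\sigma^{-n}\det D\Psi(\bar\xi)\ne0$. Choose $\rho$ not to be a root. Then $\xi(\cdot)$ is differentiable at $0$, $D\xi(0)$ is injective, and $D\Psi_1(\bar\xi)D\xi(0)=0$. Consequently $\nabla\varphi$ has at $0$ the invertible derivative
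$$S=\frac\rho\sigma D\Psi_2(\bar\xi)D\xi(0).$$
Being a second derivative, $S$ is symmetric, and $2\varphi(y)=\rho^2+\langle Sy,y\rangle+o(|y|^2)$.

Every $(t,x)\in\Gamma$ satisfies $2\varphi(x)\le(\rho-t)^2$. If $S$ were positive definite, $p$ would therefore be a collapse. So the sum $E_0$ of the negative eigenspaces of $S$ is nontrivial. The same inequality gives $\Pi_0x\neq0$ near $p$ when $t>0$.

Finally, for small nonzero $y\in E_0$ we have $(\rho-t(y))^2\le2\varphi(y)<\rho^2$ and $x(y)=y-Sy+o(|y|)$. These give the two remaining inequalities. ∎

The next lemma says that one can go around a pinch or an opening inside $\Gamma$.

**Lemma 3.5.** *Let $p=(0,0)$ be a pinch or an opening, and let $q_j\in\Gamma\setminus\{p\}$ tend to $p$. Along a subsequence, $q_j$ can be joined to $\{t>0\}$ by paths in $\Gamma\setminus\{p\}$ whose diameters tend to zero.*

*Proof.* Put $\varepsilon_j=|q_j|$ and assume that $q_j/\varepsilon_j\to d_0\in T(\Gamma;p)$. There are $d\in T(\Gamma;p)$ with $0\notin[d_0,d]$ and points $\tilde q_j=\varepsilon_jd+o(\varepsilon_j)$ in $\Gamma\cap\{t>0\}$. At an opening this follows from Lemma 3.4(a). At a pinch, fix a nonzero $y\in E_0$ and take $\tilde q_j=q(\pm\varepsilon_jy)$. One of the two signs works because $Dq(0)y\ne0$.

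Since $T(\Gamma;p)$ is convex, the segment $[q_j,\tilde q_j]$ lies within $o(\varepsilon_j)$ of $\Gamma$. Its distance to $p$ is at least $c\varepsilon_j$. Its projection onto $\Gamma$ is the required path. ∎

## 4. Sweeping by prox-regular constraints

We begin with a priori estimates. Let $u$ be a solution and put $F=f-\Phi(\cdot,u)$. For almost every $t$ there is $\lambda\in N(D;g(t,u(t)))$ with $\dot u=F-J^*\lambda$. Applying (2.1) to the curve $s\mapsto g(s,u(s))$ on both sides of $t$ gives $\langle\lambda,\partial_tg+J\dot u\rangle=0$, that is,
$$|J^*\lambda|^2=\langle\lambda,\partial_tg\rangle+\langle J^*\lambda,F\rangle. \tag{4.1}$$
With (3.1), this yields a speed estimate of the kind used in [7]:
$$|\dot u(t)|\le K\delta(t)^{-1/2}+2|f(t)|. \tag{4.2}$$
The right-hand side is integrable. So every solution extends absolutely continuously to the closure of its interval.

Let $\tilde u$ be a second solution, with forcing term $\tilde f$ and multiplier $\tilde\lambda$. Write $\Delta=\tilde u-u$ and $\Delta f=\tilde f-f$. By (2.3),
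$$\tfrac{d}{dt}|\Delta|\le K(1+|\lambda|+|\tilde\lambda|)|\Delta|+|\Delta f|. \tag{4.3}$$
On a compact set $\Omega$ of qualified points, (4.1) gives $|\lambda|\le K_\Omega(1+|f|)$. Gronwall's lemma then gives uniqueness and locally Lipschitz dependence on the data, as long as the graphs stay in $\Omega$.

On a compact interval without singular times, compactness and the Aubin property show that $C$ is either identically empty or nonempty and Lipschitz. In the latter case Theorem 2.1 applies. The solutions there depend continuously on the initial time and point, by (4.2) and (4.3).

**Lemma 4.1.** *Let $f\in L^1$. A solution on a nontrivial interval starts from every $p\in\Gamma\cap\{t<T\}$ that is not a collapse. At least two start from a pinch.*

*Proof.* Let $p=(0,0)$, and choose $t_1>0$ with no singular time in $(0,t_1]$. By the Aubin property or Lemma 3.4, $p$ is a limit of points of $\Gamma\cap\{t>0\}$. The solutions starting from these points are equicontinuous by (4.2). A subsequence converges to a curve which, by continuous dependence, is a solution on each $[s,t_1]$ with $s>0$. By (4.2), it is a solution starting from $p$.

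Now let $p$ be a pinch. By (4.2), we may take $t_1$ so small that solutions starting near $p$ remain until time $t_1$ in the neighborhood given by Lemma 3.4(b). For small $\varepsilon>0$ and unit $v\in E_0$, let $u_v$ start from $q(\varepsilon v)$. Consider the self-mapping
$$v\mapsto \Pi_0u_v(t_1)/|\Pi_0u_v(t_1)|$$
of the unit sphere of $E_0$. Moving back along the solutions deforms it into $v\mapsto\Pi_0x(\varepsilon v)/|\Pi_0x(\varepsilon v)|$. This mapping is homotopic to the identity, because $\langle x(\varepsilon v),v\rangle>0$. Hence the first mapping is onto.

Fix a unit $e\in E_0$. For each $\varepsilon$ choose $v$ mapped to $e$, and pass to the limit as above. We obtain a solution from $p$ with $\Pi_0u(t_1)\in\mathbb R_+e$, and this vector is nonzero by Lemma 3.4(b). The choices $e$ and $-e$ give different solutions. ∎

**Lemma 4.2.** *If $f\in L^\infty$, no solution arrives at an opening.*

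*Proof.* Near an opening $p=(0,0)$, each unit normal $\lambda$ satisfies $\langle\lambda,\partial_tg\rangle\le0$ or $|J^*\lambda|\ge c$. Otherwise a limit of such normals would contradict the definition of an opening. By (4.1), a solution arriving at $p$ then has bounded speed, so $|u(t)|\le K|t|$. But $-e_0\in N(\Gamma;p)$ gives $|t|\le K(t^2+|u(t)|^2)$ for small $t<0$, which is impossible. ∎

The following lemma is the main step.

**Lemma 4.3.** *Suppose that a solution arrives at a pinch or an opening at time $\bar t$. One can modify $f$ on an arbitrarily short interval ending at $\bar t$, by an arbitrarily small amount in $L^1$, so that the new solution is at a qualified point at time $\bar t$.*

*Proof.* Let the point be $p=(0,0)$. By (4.2), there is $L>0$ such that, for small $t<0$, solutions with zero forcing move by at most $L\sqrt{|t|}$ during $[t,0]$.

First replace $f$ by $0$ on $[t_0,0]$, with $t_0<0$ close to $0$. The new solution $u$ is near $p$ at time $0$. If $u(0)\ne0$ we are done, since singular points are isolated. Otherwise $|u(t)|\le L\sqrt{|t|}$ on $[t_0,0]$.

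*Step 1: a path inside a slice.* Lemma 3.5 provides a path $(\tau(s),y(s))$, $0\le s\le1$, in $\Gamma\cap\{t>t_0\}$ that starts on the graph of $u$ and avoids $p$. Stop it when $\tau$ first vanishes, so that $\tau<0$ on $[0,1)$ and $y(1)\ne0$.

For $t<0$ near $0$, let $s_t$ be the first parameter with $\tau(s_t)=t$. Then $s_t\to1$ as $t\to0$. Transport each point of the path with $s\le s_t$ to time $t$ by the process with zero forcing. This gives a continuous path in $C(t)$ from $u(t)$ to $y(s_t)$. For $t$ close to $0$ we have $|y(s_t)|>2L\sqrt{|t|}$. Stop the new path when its norm first equals $2L\sqrt{|t|}$.

*Step 2: a short path.* The set $C(t)$ is $r_t$-prox-regular with $r_t=c\sqrt{|t|}$. Join the two ends of the path by a chain of its points, with steps at most $r_t$ and with as few points as possible. Nonconsecutive points are more than $r_t$ apart, and all lie in a ball of radius $2L\sqrt{|t|}$. Their number is therefore bounded independently of $t$.

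Projecting the corresponding polygon onto $C(t)$ gives a Lipschitz curve in $C(t)$ of length at most $K\sqrt{|t|}$. It joins $u(t)$ to a point of norm $2L\sqrt{|t|}$.

*Step 3: following the path.* Fix $t$. For $0<h<|t|/2$, parametrize this curve as $y_h:[t,t+h]\to C(t)$. Use the forcing term $\dot y_h$ on $[t,t+h]$; its $L^1$ norm is at most $K\sqrt{|t|}$. Let $v$ be the resulting solution, with $v(t)=u(t)$.

On this interval, $d_{C(s)}(y_h(s))\le K_th$ and $|\lambda|\le K_t(1+|\dot y_h|)$, with $K_t$ independent of $h$. Hence (2.3) gives
$$\tfrac d{ds}|v-y_h|^2\le K_t(1+|\dot y_h|)\big(|v-y_h|^2+h\big)+K .$$
By Gronwall's lemma, $|v-y_h|^2=O(h)$. For small $h$ we obtain $L\sqrt{|t|}<|v(t+h)|<3L\sqrt{|t|}$. The forcing vanishes on $[t+h,0]$, so $0<|v(0)|<4L\sqrt{|t|}$. Taking $t$ close to $0$ completes the proof. ∎

Call $(u_0,f)\in C(0)\times L^1$ *regular* if it has a maximal solution that meets no pinch and no opening.

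**Theorem 4.4.** *Let $D$ be uniformly prox-regular and $g$ of class $C^{1,1}$. Assume that the system is Morse and that $\Gamma$ is bounded.*

(a) *Every $(u_0,f)\in C(0)\times L^1$ has a maximal solution. Each maximal solution is absolutely continuous on an interval $[0,\tau]$, where $\tau=T$ or $(\tau,u(\tau))$ is a collapse.*

(b) *The regular data form an open subset of $C(0)\times L^1$. For them the maximal solution is unique. On every $[0,s]\subset[0,\tau]$ on which it meets no collapse, it depends on the data in a locally Lipschitz way for the uniform norm.*

(c) *For every $u_0\in C(0)$, the set of $f$ such that $(u_0,f)$ is regular is open and dense in $L^1$.*

(d) *If $f\in L^\infty$, the maximal solution is unique if and only if $(u_0,f)$ is regular.*

*Proof.* Assertion (a) follows from Theorem 2.1, estimate (4.2), and Lemma 4.1, since there are finitely many singular times.

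For (b), let $u$ be a solution as in the definition of regularity. Its graph over $[0,s]$ has a compact neighborhood in $\Gamma$ consisting of qualified points. By (4.3), maximal solutions with nearby data cannot leave this neighborhood before time $s$. By (a), they are defined on $[0,s]$. This gives uniqueness and Lipschitz dependence, and also openness when $u$ meets no collapse.

Suppose that $u$ ends at a collapse $(\tau,\bar x)$. Choose a closed ball $\mathcal B$ centered at $\bar x$ with $C(\tau)\cap\mathcal B=\{\bar x\}$. Take $s<\tau$ such that $u(s)\in\operatorname{int}\mathcal B$, there is no singular time in $[s,\tau)$, and $C(t)$ misses the boundary of $\mathcal B$ for $t\in[s,\tau]$. Solutions with nearby data are then trapped in $\mathcal B$ and end at the same collapse. Their data are regular.

For (c), apply Lemma 4.3 successively at each singular time at which the current solution meets a pinch or an opening. Each modification leaves the solution unchanged up to the preceding singular time.

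For (d), suppose that the datum is not regular. By Lemma 4.2, the first singular point met is a pinch. Lemma 4.1 gives two continuations. ∎

*Example 2.* Nonuniqueness cannot be eliminated by perturbing $g$. Take any small affine perturbation of Example 1, with $\Phi=0$ and any bounded $f$ of small $L^1$ norm. The system is Morse, and its only singular point is a pinch.

The solutions from $(\pm1,0)$ never touch the boundary of $C(t)$. They end on opposite sides of the axis $\{x_1=0\}$, which $C(1)$ does not meet. So $u(1)$ cannot be a continuous function of $u_0$ on the segment $[-1,1]\times\{0\}\subset C(0)$. By (b) and (d), some point of this segment has several solutions.

The exponent $\frac12$ in Proposition 3.3 is also optimal: in Example 1 the gap between the two ovals has order $\sqrt{t-1/2}$.

## 5. Sweeping by smooth constraints

The forcing terms built in Lemma 4.3 are small only in $L^1$. For smooth constraints, perturbations that are small in much stronger norms suffice.

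The set $D$ is *$C^2$-cone reducible* [5] if, near each $\bar z\in D$, it coincides with $h^{-1}(\mathcal K)$, where $\mathcal K\subset\mathbb R^k$ is a pointed closed convex cone, $h$ is $C^2$, $h(\bar z)=0$, and $Dh(\bar z)$ is onto. Polyhedra, second-order cones, semidefinite cones, and their products have this property.

In this section $g$ is $C^2$, $D$ is $C^2$-cone reducible, and the system is strictly Morse.

Fix a pinch $p=(0,0)$ and a reduction at $g(p)$. Put $\gamma=h\circ g$ and $B=D_x\gamma$. Near $p$, the process reads
$$\dot u=F-B^*\eta,\qquad \gamma\in\mathcal K,\quad \eta\in\mathcal K^\circ,\quad\langle\eta,\gamma\rangle=0,$$
where $\mathcal K^\circ$ is the polar cone. Strictness provides $\mu\in\operatorname{int}\mathcal K^\circ$ with $B(p)^*\mu=0$ and $\langle\mu,\partial_t\gamma(p)\rangle=1$. Since there are finitely many singular rays, $\ker B(p)^*=\mathbb R\mu$. Also,
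$$\langle\mu',z\rangle\le-c|z|\qquad(z\in\mathcal K,\ \mu'\text{ near }\mu). \tag{5.1}$$

Let $Q$ be the orthogonal projection onto $\mu^\perp$. Near $p$, the operator $QB$ maps onto $\mu^\perp$. Let $R$ be its least-norm right inverse, so that $P=I-RQB$ is the orthogonal projection onto $\ker QB$. Put
$$\theta=\mu-R^*B^*\mu,\qquad G=PB^*\mu=B^*\theta .$$
These mappings are $C^1$, and $\theta-\mu\in\mu^\perp$, $\theta(p)=\mu$, $G(p)=0$.

Finally, let $E=\ker B(p)$, $\hat H=\nabla^2_{xx}\langle\mu,\gamma\rangle(p)$, and $H=P(p)\hat HP(p)$. Then $P(p)$ is the projection onto $E$, and $D_xG(p)=P(p)\hat H$.

**Lemma 5.1.** *The matrix $H$ has a negative eigenvalue.*

*Proof.* Near $p$, the set $\{\gamma=0\}$ is a manifold whose tangent space at $p$ is $\{0\}\times E$. On it, $Dh^*\theta$ is normal to $D$, so (3.2) gives $|G|\ge c|x|$. Hence $H$ is invertible on $E$.

By Lemma 3.4(b), there are points $(t,x)\in\Gamma$ with $t>0$ tending to $p$. They satisfy
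$$c|\gamma|\le-\langle\mu,\gamma\rangle=-t-\tfrac12\langle\hat Hx,x\rangle+o(t+|x|^2).$$
Thus $t+|\gamma|=O(|x|^2)$, and so $B(p)x=O(|x|^2)$. Any cluster point $v$ of $x/|x|$ lies in $E$ and satisfies $\langle Hv,v\rangle\le0$. So $H$ is not positive definite on $E$, and the claim follows. ∎

Let $\Pi$ be the spectral projection of $H$ for its negative eigenvalues. Choose $\beta>0$ with $H\le-\beta I$ on the range of $\Pi$.

Fix a bound $N$ for $\|f\|_\infty$. We consider solutions arriving at $p$ whose graphs over $[t_1,0]$ lie in the ball of radius $\varepsilon$ about $p$. Below, constants are independent of $\varepsilon$, and $o(1)$ denotes quantities that tend to zero with $\varepsilon$, uniformly over these solutions.

Such a solution is *free* if $\gamma\ne0$ along it on $[t_1,0)$. It is *captured* if $\gamma=0$ along it on $[t_1,0]$.

**Lemma 5.2.** *For small $\varepsilon$, each such solution is free, or is captured after $t_1<0$ has been increased. Along a free solution,*
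$$|\eta|+|\dot u|\le K,\qquad |G|\le K|\gamma| .$$

*Proof.* Where $\gamma\neq0$, the multiplier $\eta$ lies on the boundary of $\mathcal K^\circ$, which meets $\mathbb R\mu$ only at $0$. Hence $|B^*\eta|\ge c|\eta|$, and (4.1) bounds $\eta$ and $\dot u$.

The function $\ell(t)=\langle\mu,\gamma(t,u(t))\rangle$ is nonpositive and vanishes exactly when $\gamma=0$. Almost everywhere on $\{\ell<0\}$,
$$\dot\ell=\langle\mu,\partial_t\gamma\rangle+\langle B^*\mu,\dot u\rangle=1+o(1).$$
Thus $\ell$ is nondecreasing, which gives the alternative. Along a free solution, $|\ell(t)|\ge|t|/2$ and $|G|\le K|t|$. ∎

Along a captured solution $G\ne0$ for $t<0$, because $p$ is an isolated singular point.

**Proposition 5.3.** *Let $\varepsilon$ be small and let $I=[t_1,t_2]$ with $t_2<0$. Suppose that $u$ and $\tilde u$ are both free, or are both captured with $\int_I|G|^{-2}dt\le\varepsilon$ along each. Then*
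$$\Big|\Pi\int_I\Delta f\,dt\Big|\le\tfrac34\|\Delta f\|_{L^1(I)}+3|\Delta(t_1)|+3\|\Delta f\|_{L^1(t_2,0)}. \tag{5.2}$$

*Proof.* A tilde denotes evaluation along $\tilde u$. Note that $\Delta(0)=0$.

*Free solutions.* We construct a Lipschitz vector field orthogonal to all the reactions $B^*\eta$. Fix a unit vector $v$ in the range of $\Pi$. On the set where $0\ne\gamma\in\mathcal K$ and $|G|\le K|\gamma|$, put
$$V=Pv+\alpha RQ\gamma,\qquad \alpha=\frac{\langle G,v\rangle}{\langle\theta,\gamma\rangle}.$$
Then $QBV=\alpha Q\gamma$ and $\langle\theta,BV\rangle=\langle G,v\rangle=\alpha\langle\theta,\gamma\rangle$. Hence $BV=\alpha\gamma$, and so $\langle B^*\eta,V\rangle=0$.

By (5.1), the second term of $V$ has the form $a_1a_2/a_3$, with Lipschitz $a_i$ and $|a_1|+|a_2|\le K|a_3|$. The identity
$$\frac{\tilde a_1\tilde a_2}{\tilde a_3}-\frac{a_1a_2}{a_3}=(\tilde a_1-a_1)\frac{\tilde a_2}{\tilde a_3}+\frac{a_1}{a_3}(\tilde a_2-a_2)-\frac{a_1}{a_3}\frac{\tilde a_2}{\tilde a_3}(\tilde a_3-a_3),$$
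valid for any two points of this set, shows that $V$ is $K$-Lipschitz in $(t,x)$. Also $V=v+o(1)$.

Using $\langle\tilde B^*\tilde\eta,V\rangle=\langle\tilde B^*\tilde\eta,V-\tilde V\rangle$ and Lemma 5.2, we get
$$\tfrac d{dt}\langle\Delta,V\rangle=\langle\Delta f,V\rangle+O(|\Delta|).$$
Put $M=|\Delta(t_1)|+\|\Delta f\|_{L^1(t_1,0)}$. By (4.3), $|\Delta|\le KM$ on $[t_1,0]$. Integration gives
$$\Big|\int_{t_1}^0\langle\Delta f,v\rangle\,dt\Big|\le|\Delta(t_1)|+o(1)M,$$
which implies (5.2).

*Captured solutions, Step 1: the equation of motion.* Here $\partial_t\gamma+B\dot u=0$. With $W=-RQ\partial_t\gamma$ and $b=\langle\theta,\partial_t\gamma\rangle=1+o(1)$, this gives $(I-P)\dot u=W$ and $\langle G,\dot u\rangle=-b$.

Write $\eta=\Lambda\theta+\eta_0$ with $\eta_0\in\mu^\perp$. Then $P\dot u=PF-\Lambda G$ and $B^*\eta_0=(I-P)F-W$. So $\eta_0$ is bounded and $\Lambda|G|^2=b+\langle G,F\rangle$. With $e=G/|G|$, we obtain
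$$\dot u=-\frac{bG}{|G|^2}+(P-e\otimes e)F+W,\qquad \eta=\frac{\mu+o(1)}{|G|^2}. \tag{5.3}$$

*Step 2: the direction of approach.* By (5.3),
$$|G|^2\dot G=-HG+o(1)|G|.$$
Let $\varepsilon_1\in(0,1)$ bound this $o(1)$, with $\varepsilon_1\to0$ as $\varepsilon\to0$. Put $\chi=|\Pi G|-\sqrt{\varepsilon_1}\,|(I-\Pi)G|$. Where $\chi>0$ we have $|G|\le2|\Pi G|/\sqrt{\varepsilon_1}$, and therefore
$$|G|^2\dot\chi\ge\beta|\Pi G|-2\varepsilon_1|G|\ge(\beta-4\sqrt{\varepsilon_1})|\Pi G|\ge0 .$$
Since $\chi\to0$ as $t\to0$, it follows that $\chi\le0$ throughout. Hence
$$\Pi e=o(1),\qquad\Pi\tilde e=o(1). \tag{5.4}$$

*Step 3: equations for the difference.* Since $\gamma=\tilde\gamma=0$, we have $B(p)\Delta=o(1)|\Delta|$. Thus $\Delta=P(p)\Delta+o(1)|\Delta|$ and $\tilde G-G=H\Delta+o(1)|\Delta|$.

Put $\omega=\frac12(|G|^{-2}+|\tilde G|^{-2})$, so that $1/\omega=o(1)$. We claim that
$$\Pi\dot\Delta=-\omega\big(H\Pi\Delta+o(1)|\Delta|\big)+\Pi\Delta f+o(1)|\Delta f|, \tag{5.5}$$
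$$\langle\Delta,\dot\Delta\rangle=-\omega\big(\langle H\Delta,\Delta\rangle+o(1)|\Delta|^2\big)+\langle\Delta,\Delta f\rangle. \tag{5.6}$$

To prove (5.5), set $\kappa=b/|G|^2$ and write
$$\tilde\kappa\tilde G-\kappa G=\tfrac12(\kappa+\tilde\kappa)(\tilde G-G)+\tfrac12(\tilde\kappa-\kappa)(G+\tilde G).$$
The first term equals $\omega(H\Delta+o(1)|\Delta|)$. We also have $|\tilde\kappa-\kappa|(|G|+|\tilde G|)\le K\omega|\Delta|$. By (5.4), the image of the second term under $\Pi$ is therefore $o(1)\omega|\Delta|$.

The remaining terms of (5.3) contribute
$$(\tilde P-\tilde e\otimes\tilde e)\Delta f+O(|\Delta|+|\tilde e-e|).$$
Here $|\tilde e-e|\le K|\Delta|/|G|=o(1)\omega|\Delta|$, and $\Pi(\tilde P-\tilde e\otimes\tilde e)=\Pi+o(1)$. This proves (5.5).

For (5.6), expand $\langle\eta,\tilde\gamma-\gamma\rangle=0$ to second order at $u$ and use (5.3):
$$\langle B^*\eta,\Delta\rangle=-\tfrac12|G|^{-2}\big(\langle H\Delta,\Delta\rangle+o(1)|\Delta|^2\big).$$
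Adding the same identity with $u$ and $\tilde u$ exchanged gives (5.6). The contribution of $\Phi$ is absorbed in the error term.

*Step 4: an invariant cone.* Put $\psi=|\Pi\Delta|-\frac12|\Delta|$ and $\nu=-\langle H\Pi\Delta,\Pi\Delta\rangle$. Then $\nu\ge\beta|\Pi\Delta|^2$ and $-\langle H\Delta,\Delta\rangle\le\nu$. Where $\psi>0$, (5.5) and (5.6) give
$$\dot\psi\ge\omega\Big(\frac{\nu}{|\Pi\Delta|}-\frac{\nu}{2|\Delta|}-o(1)|\Delta|\Big)-2|\Delta f|\ge\omega\Big(\frac\beta4-o(1)\Big)|\Delta|-2|\Delta f|\ge-2|\Delta f| .$$
Since $\psi(0)=0$, we conclude that
$$|\Pi\Delta(t_2)|\le\tfrac12|\Delta(t_2)|+2\|\Delta f\|_{L^1(t_2,0)}. \tag{5.7}$$

Now put $M=|\Delta(t_1)|+\|\Delta f\|_{L^1(I)}$. As $\int_I\omega\,dt\le\varepsilon$, (5.6) gives $|\Delta|\le(1+o(1))M$ on $I$. Integrating (5.5) over $I$ yields
$$\Big|\Pi\int_I\Delta f\,dt\Big|\le|\Pi\Delta(t_2)|+|\Delta(t_1)|+o(1)M .$$
Together with (5.7), this proves (5.2). ∎

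A *Lipschitz hypersurface* of a Banach space is the graph of a Lipschitz real function over a closed hyperplane.

**Theorem 5.4.** *Let $g$ be $C^2$ and let $D$ be uniformly prox-regular and $C^2$-cone reducible. Assume that the system is strictly Morse and that $\Gamma$ is bounded. Let $X$ be a Banach space continuously embedded in $L^\infty$ and dense in $L^1$, for example $L^\infty$ or $C^j([0,T];\mathbb R^n)$.*

*For every $u_0\in C(0)$, the set of $f\in X$ for which $(SP)$ has more than one maximal solution is closed and is contained in countably many Lipschitz hypersurfaces. In particular it is nowhere dense. If $X$ is separable, it is null for every nondegenerate Gaussian measure on $X$.*

*Proof.* We return to the original time variable. By Theorem 4.4, the set is closed, and for each $f$ in it the first singular point met is a pinch $p=(\bar t,\bar x)$. Attach to $f$ the following data:

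- the point $p$ and an integer $N\ge\|f\|_\infty$, which determine $\varepsilon$;
- the type of the solution, free or captured, and rationals $t_1<t_2<\bar t$ for which it meets the requirements of Proposition 5.3;
- an integer $j$ such that its graph over $[0,t_1]$ stays at distance at least $1/j$ from the singular points.

Such choices exist by Lemma 5.2, with $t_2$ close to $t_1$. They divide the set into countably many classes.

For $f,\tilde f$ in one class, (4.3) gives $|\Delta(t_1)|\le K\|\Delta f\|_{L^1(0,t_1)}$. By (5.2), there is a constant $K$ depending only on the class such that $\Upsilon(\tilde f-f)\le0$, where
$$\Upsilon(\phi)=\Big|\Pi\int_I\phi\,dt\Big|-\tfrac34\|\phi\|_{L^1(I)}-K\|\phi\|_{L^1([0,T]\setminus I)} .$$
The function $\Upsilon$ is Lipschitz on $L^1$ and satisfies $\Upsilon(s\phi)=|s|\Upsilon(\phi)$. It is positive at $\mathbf 1_Iv$ for any nonzero $v$ in the range of $\Pi$. By density, some $\phi_0\in X$ has $\Upsilon(\phi_0)=1$.

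Write $X=X_1\oplus\mathbb R\phi_0$ with $X_1$ closed. If $\tilde f-f=\phi_1+s\phi_0$ with $\phi_1\in X_1$, then
$$|s|=\Upsilon(s\phi_0)\le\Upsilon(\tilde f-f)+K'\|\phi_1\|_X\le K'\|\phi_1\|_X .$$
The class is thus the graph of a Lipschitz function on a subset of $X_1$, and this function extends to $X_1$.

Baire's theorem gives nowhere density. Finally, the hypersurface meets at most once every line whose direction is close to $\phi_0$. The Cameron–Martin space of a nondegenerate Gaussian measure is dense, so it contains such a direction. The conditional measures along that direction have no atoms, and the hypersurface is null. ∎

## 6. Applications to intersections and constrained optimization

We first return to the constraint sets of [1], now without qualification conditions.

**Corollary 6.1.** *Let $S_1,\dots,S_k$ be uniformly prox-regular subsets of Euclidean spaces, and let $g_1,\dots,g_k$ be of class $C^{1,1}$. For almost all $(A_i,a_i)_{i\le k}$ such that*
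$$C(t)=\bigcap_{i=1}^k\{x\in\mathbb R^n: g_i(t,x)+A_ix+a_i\in S_i\}$$
*has bounded graph over $[0,T]$, the conclusions of Theorem 4.4 hold. Those of Theorem 5.4 also hold if the $g_i$ are $C^2$ and each $S_i$ is a polyhedron, a second-order cone, or a semidefinite cone.*

*Proof.* The product $D=S_1\times\dots\times S_k$ is uniformly prox-regular. In the second case it is also semialgebraic and $C^2$-cone reducible. Apply Theorem 3.2. ∎

Next, consider the problem of minimizing $g_0(x)$ subject to $g_1(x)\in S$, where $g_0,g_1$ are $C^{1,1}$ and $S$ is uniformly prox-regular. We sweep by the feasible sublevel sets
$$C(t)=\{x: g_0(x)\le\alpha-t,\ g_1(x)\in S\}.$$
By Theorem 3.2, this system is Morse after almost every affine perturbation of $(g_0,g_1)$.

**Corollary 6.2.** *Assume that this system is Morse, that $C(0)$ is bounded, and that $C(T)=\emptyset$. For every $u_0\in C(0)$ and every $f$ in an open dense subset of $L^1$, the maximal solution is unique, has finite length, and ends at a strict local minimizer. Under the assumptions of Theorem 5.4, the same holds for every $f$ in an open dense subset of $X$.*

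*Proof.* Since $C(T)=\emptyset$, the solution ends at a collapse $(\tau,\bar x)$. Local maximality of $\tau$ gives $g_0(\bar x)=\alpha-\tau$. Strictness excludes any other nearby feasible $x$ with $g_0(x)\le g_0(\bar x)$. The rest follows from Theorems 4.4 and 5.4. ∎

## 7. Concluding remarks

A moving constraint set may violate qualification conditions in a way that no small perturbation removes. For generic bounded $C^{1,1}$ systems in finite dimensions, we have shown that solutions nevertheless exist until a collapse, and are unique and stable for an open dense set of forcing terms. For bounded forcing, nonuniqueness occurs exactly when the trajectory meets a pinch.

Two questions remain open. We do not know whether Theorem 5.4 holds under the weaker assumptions of Theorem 4.4. We also do not treat infinite-dimensional Hilbert spaces, since our proofs use compactness and the area formula.
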